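\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{de}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{Disjoint cycles and the error of the Bethe approximation\\
for attractive binary pairwise models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bethe approximation $Z_B$ of a partition function $Z$ is exact on trees, and the loop series expresses the ratio $Z/Z_B$ through the cycles of the graph. We ask which topological quantity controls the size of this ratio.

We consider attractive binary pairwise models, with $Z_B$ evaluated at the global optimum of the Bethe free energy. Let $\nu\ge1$ be the maximum number of node-disjoint cycles of the graph, and let $\tau$ be the minimum number of nodes meeting all cycles. We prove that the supremum of $\log(Z/Z_B)$ over these models lies between $\nu\log2$ and $1000\,\nu\log(4\tau/\nu)=O(\nu\log\log(\nu+2))$. Thus $\nu$ determines the worst-case error on every graph, up to a doubly logarithmic factor. The degrees, the strengths of the interactions and the external fields are arbitrary. It follows that the worst-case error per node vanishes along a sequence of graphs if and only if $\nu/|V|\to0$. We also bound the error of the marginals, averaged over a uniform shift of the fields.
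\end{abstract}

\section{Introduction}

A pairwise Markov random field assigns a variable to each node of a graph and an interaction to each edge. Its partition function $Z$ is a sum of exponentially many terms, and in practice it has to be approximated. A standard choice is the Bethe approximation $Z_B$. It is defined by a variational problem whose stationary points are the fixed points of the loopy belief propagation (LBP) algorithm \cite{YFW}. On a tree it makes no error \cite{Pearl}.

All of the error therefore comes from cycles. Chertkov and Chernyak \cite{CC} made this precise by writing $Z/Z_B$ as a finite sum over generalized loops. Watanabe and Fukumizu \cite{WF} put the sum in the form of a graph polynomial, with the aim of relating the accuracy of the approximation to the topology of the graph. However, the number of terms is exponential in the number of independent cycles, and the terms may be large and of either sign. The series does not directly tell us how large the ratio can be.

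More is known for attractive (ferromagnetic) binary models. Ruozzi \cite{Ruozzi} proved $Z\ge Z_B$, as conjectured in \cite{SWW}. In the other direction, the clamping bound of Weller and Jebara \cite{WJ14} gives $Z\le2^{\tau}Z_B$, where $\tau$ is the minimum size of a set of nodes meeting all cycles. This is the closest earlier result to ours. It does not explain the success of the approximation on sparse graphs with long cycles, since $\tau\ge|V|/4$ for every cubic graph. On such graphs, asymptotic exactness was proved by Dembo and Montanari \cite{DM} for the Ising model in a uniform field, and for some further models in \cite{DMS}. For permanents, the sharp worst-case ratio is known in terms of the size \cite{AR} and of the girth \cite{DJ}. Aracena, Richard and Salinas \cite{ARS} used disjoint cycles to improve an analogous bound $2^\tau$ on the number of fixed points of a monotone Boolean network.

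In this paper we show that the quantity which governs the error is the maximum number $\nu$ of node-disjoint cycles. Let $\Lambda(G)$ be the supremum of $\log(Z/Z_B)$ over all attractive binary pairwise models on $G$, where $Z_B$ is taken at the global optimum. For every graph with a cycle we prove
\[
\nu\log2\ \le\ \Lambda(G)\ \le\ 1000\,\nu\log\frac{4\tau}{\nu}
\ =\ O\bigl(\nu\log\log(\nu+2)\bigr).
\]
An example shows that $\Lambda(G)$ can be smaller than $\tau$, and even than the fractional cycle packing number, by an arbitrarily large factor. We do not know whether the factor $\log(4\tau/\nu)$ can be removed.

The proof examines a model that maximizes a slightly perturbed version of the error. If some cycle is constant with non-negligible probability, we fix its variables at a small cost, and $\nu$ decreases. Otherwise we show that the Bethe free energy has too little curvature for the model to be a maximizer. Sections 3 and 4 give the curvature estimate, and section 5 proves the bounds.

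\section{Attractive models and the Bethe approximation}

In this section we fix the notation and recall the monotonicity properties of attractive models.

\subsection{Attractive Markov random field}

Let $G=(V,E)$ be a finite simple graph. We write $N(i)$ for the set of neighbors of $i$ and $d_i=|N(i)|$. Let $\nu(G)$ be the maximum number of node-disjoint cycles, and let $\tau(G)$ be the minimum size of a set of nodes meeting every cycle. The \emph{nullity} of a graph is its number of linearly independent cycles.

An \emph{attractive model} on $G$ is a distribution on $\{0,1\}^V$ of the form
\[
p(\sigma)=\frac{e^{\mathcal H(\sigma)}}{Z},\qquad
\mathcal H(\sigma)=\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}h_i\sigma_i ,
\]
with $J_{ij}\ge0$ and $h_i\in\R$. Equivalently, it is a ferromagnetic Ising model with fields of arbitrary signs. Conditioning on some of the variables gives an attractive model on the remaining nodes. By the FKG inequality \cite{FKG}, two increasing events, or two decreasing events, have nonnegative correlation in an attractive model.

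We write $H$ for the entropy and $\KL$ for the relative entropy. The indicator vector of $S\subset V$ is $\one_S$, and $e_v=\one_{\{v\}}$. Vectors are compared coordinatewise.

\subsection{Bethe approximation and LBP fixed points}

A \emph{belief} $b$ is a family of distributions $b_i(\sigma_i)$ and $b_{ij}(\sigma_i,\sigma_j)$ such that $b_{ij}$ has marginals $b_i$ and $b_j$. We put $q_i=b_i(1)$. The Bethe approximation is defined by $\log Z_B(J,h)=\max_bF(b)$, where
\begin{equation}\label{F}
F(b)=\sum_{ij\in E}\bigl(J_{ij}b_{ij}(1,1)+H(b_{ij})\bigr)
+\sum_{i\in V}\bigl(h_iq_i-(d_i-1)H(b_i)\bigr).
\end{equation}
A maximizer is called \emph{optimal}. Every optimal belief is strictly positive and is an LBP fixed point \cite{YFW}. That is, there are real numbers $\lambda_{i\to j}$ such that
\begin{gather}
b_{ij}(\sigma_i,\sigma_j)\propto
\exp(J_{ij}\sigma_i\sigma_j+\lambda_{i\to j}\sigma_i+\lambda_{j\to i}\sigma_j),\label{pair}\\
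\logit q_i=\lambda_{i\to j}+g_{ij}(\lambda_{j\to i})
=h_i+\sum_{k\in N(i)}g_{ik}(\lambda_{k\to i}),\label{LBP}
\end{gather}
where $\logit q=\log\frac q{1-q}$ and $g_{ij}(\lambda)=\log\frac{1+e^{J_{ij}+\lambda}}{1+e^\lambda}$. Note that $0\le g_{ij}'<1$.

We will often use the following observation. Suppose that the variables on $S\subset V$ are fixed, so that $\mathcal H=c+\mathcal H'$ for a constant $c$ and an attractive model $\mathcal H'$ on $G-S$. Restricting (\ref{F}) to beliefs concentrated on the fixed values gives
\begin{equation}\label{clamp}
\log Z_B\ge c+\log Z_B'.
\end{equation}

\subsection{Monotonicity of optimal beliefs}

The first part of the next lemma combines the known supermodularity of $F$ \cite{KKL,WJ13} with an argument of Topkis \cite{Topkis}.

\begin{lem}\label{mono}
Fix $J\ge0$.
\begin{enumerate}
\item[(i)] Among the optimal beliefs for $h$ there is one, denoted by $b(h)$, whose vector $q(h)$ is greatest. The map $h\mapsto q(h)$ is nondecreasing.
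\item[(ii)] If $b$ and $b'$ are optimal for $h$ and $h'$, with $h\ge h'$ and $q\ge q'$, then $\lambda\ge\lambda'$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Maximize (\ref{F}) over the $b_{ij}$ for fixed $q$, and call the result $F_h(q)$. The maximizing $b_{ij}$ are unique. In the interior, the Hessian of the term of $ij$ is minus the inverse of the covariance matrix of (\ref{pair}), so its mixed derivative is nonnegative. Hence $F_h$ is supermodular. If $q,q'$ are optimal for $h\ge h'$, then
\[
F_h(q\vee q')-F_h(q)\ge F_h(q')-F_h(q\wedge q')\ge F_{h'}(q')-F_{h'}(q\wedge q')\ge0 .
\]
So $q\vee q'$ is optimal for $h$. Since the set of optimal beliefs is compact, (i) follows.

(ii) Put
\begin{equation}\label{diffs}
\begin{gathered}
\ell_i=\logit q_i-\logit q_i',\qquad
\Delta_{i\to j}=\lambda_{i\to j}-\lambda'_{i\to j},\\
y_{i\to j}=g_{ij}(\lambda_{i\to j})-g_{ij}(\lambda'_{i\to j}).
\end{gathered}
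\end{equation}
Suppose $\Delta_{k\to i}<0$. From $\Delta_{k\to i}+y_{i\to k}=\ell_k\ge0$ we get $\Delta_{i\to k}>0$, and therefore
\[
\ell_i-\ell_k=(\Delta_{i\to k}-y_{i\to k})+(y_{k\to i}-\Delta_{k\to i})>0 .
\]
Choose such a directed edge with $\ell_k$ minimal. By (\ref{LBP}) and $h_k\ge h_k'$, there is $l$ with $\Delta_{l\to k}<0$. Then $\ell_l<\ell_k$, a contradiction.
\end{proof}

\section{Response of the beliefs to a field}

In this section we estimate how much $q_v(h)$ changes when $h_v$ increases. The optimal belief can jump, so we work with finite differences.

\subsection{Inequalities for two fixed points}

Fix $v\in V$ and $t\ge0$, and let $b=b(h+te_v)$ and $b'=b(h)$. By lemma \ref{mono}, the quantities (\ref{diffs}) are nonnegative. Put $W_j=q_j(1-q_j')$ and
\begin{equation}\label{defx}
\begin{gathered}
x_j=\sqrt{W_j}\,(1-e^{-\ell_j})=\frac{q_j-q_j'}{\sqrt{W_j}},\qquad
x_{j\to k}=\sqrt{W_j}\,(1-e^{-\Delta_{j\to k}}),\\
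\beta_{jk}=\frac{(1-e^{-J_{jk}})\,b_{jk}(1,1)\,b'_{jk}(0,0)}{\sqrt{W_jW_k}}\in[0,1].
\end{gathered}
\end{equation}
When $b=b'$, the number $\beta_{jk}$ is the correlation coefficient of $b_{jk}$. This is the edge weight in the loop series of \cite{WF} and in the linearization of LBP in \cite{WFzeta}. The next lemma is a finite-difference version of that linearization.

\begin{lem}\label{secant}
With $w=t\sqrt{W_v}$, we have
\begin{gather}
x_v\le w+\sum_{i\in N(v)}\beta_{iv}x_{i\to v},\qquad
x_{j\to k}\le\sum_{i\in N(j)\setminus\{k\}}\beta_{ij}x_{i\to j}\quad(j\ne v),\label{rec}\\
x_{j\to k}\le x_j,\qquad \beta_{jk}x_j\le x_k .\label{trans}
\end{gather}
Moreover $x_j\le2(\varphi(q_j)-\varphi(q_j'))$, where $\varphi(q)=\arcsin\sqrt q$.
\end{lem}

\begin{proof}
Write $\xi_j=1-e^{-\ell_j}$ and $\xi_{j\to k}=1-e^{-\Delta_{j\to k}}$. For a directed edge $j\to k$, abbreviate $J=J_{jk}$, $\lambda=\lambda_{j\to k}$ and $\lambda'=\lambda'_{j\to k}$. The definition of $g_{jk}$ gives
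\[
1-e^{-y_{j\to k}}=\alpha\,\xi_{j\to k},\qquad
\alpha=(1-e^{-J})\frac{e^{J+\lambda}}{1+e^{J+\lambda}}\,\frac1{1+e^{\lambda'}}\le1 .
\]
By (\ref{pair}), $\alpha=\beta_{jk}\sqrt{W_j/W_k}$. Thus $\sqrt{W_k}(1-e^{-y_{j\to k}})=\beta_{jk}x_{j\to k}$. Now (\ref{rec}) follows from (\ref{LBP}) and the subadditivity of $1-e^{-y}$ on $[0,\infty)$.

The first inequality of (\ref{trans}) holds because $\Delta_{j\to k}\le\ell_j$. The second one follows from
\[
\xi_k=\xi_{k\to j}+\alpha\,\xi_{j\to k}(1-\xi_{k\to j})
\ge\alpha\bigl(1-e^{-\Delta_{j\to k}-\Delta_{k\to j}}\bigr)\ge\alpha\,\xi_j .
\]
Finally, $\sin(\varphi(q_j)-\varphi(q'_j))=\sqrt{W_j}(1-e^{-\ell_j/2})\ge x_j/2$.
\end{proof}

\subsection{Bound on the response}

We call a set $X\subset V$ \emph{admissible} if every cycle of $G$ contains at least five nodes of $X$. The next lemma lets us avoid any assumption on the degrees.

\begin{lem}\label{nullity}
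If $X$ is admissible, a subgraph containing $M$ nodes of $X$ has nullity at most $M^{3/2}$.
\end{lem}

\begin{proof}
Components that miss $X$ are trees and can be discarded. Partition the rest into connected parts, each containing exactly one node of $X$. Each part induces a tree. Contracting the parts gives a multigraph on $M$ nodes with the same nullity. By admissibility it is simple and has girth at least five. Each ordered pair of its nodes is then joined by at most one path of length one or two. Hence the squares of its degrees sum to at most $M(M-1)$, and it has at most $M^{3/2}$ edges by the Cauchy--Schwarz inequality.
\end{proof}

For a walk or a cycle $\gamma$, let $\beta(\gamma)$ be the product of the $\beta_e$ along $\gamma$.

\begin{lem}\label{response}
Let $X$ be admissible, $v\in X$ and $0<\kappa\le2^{-10}$. Suppose that nonnegative numbers $w$, $x_j$, $x_{j\to k}$ and $\beta_e\le1$ satisfy (\ref{rec}) and (\ref{trans}). If $\beta(C)\le\kappa^{34}$ for every cycle $C$, then
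\[
x_v\le w+\kappa\sum_{j\in X}x_j .
\]
\end{lem}

\begin{proof}
We may assume $\sum_{j\in X}x_j=1$ and $x_v>\kappa$. All walks in this proof are non-backtracking.

First, $x_{j\to k}\le1$ for every directed edge. This is clear for $j\in X$. For $j\notin X$, iterate (\ref{rec}) along the walks from $j$ until they reach $X$. By admissibility each node of $X$ is reached by at most one of these walks, which gives the bound.

Give the edge $e=ik$ the weight $z_e=\min(x_i,x_k)$, and let $T$ be a maximum-weight spanning forest, obtained by the greedy algorithm. Call the other edges \emph{chords}. For $z>0$, the number of chords with $z_e\ge z$ is the nullity of the subgraph induced by $\{j:x_j\ge z\}$. This subgraph contains at most $1/z$ nodes of $X$. By lemma \ref{nullity}, there are at most $z^{-3/2}$ such chords.

Call a node \emph{heavy} if $x_j\ge\kappa^5$; in particular $v$ is heavy. Call a chord \emph{heavy} if both of its ends are heavy, and \emph{light} otherwise. Let $n$ be one plus twice the number of heavy chords. Then
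\begin{equation}\label{counts}
n\le3\kappa^{-15/2},\qquad
\sum_{e\text{ light}}z_e^2\le\int_0^{\kappa^5}2z\cdot z^{-3/2}\,dz=4\kappa^{5/2}.
\end{equation}
Let $G'$ consist of $T$ and the heavy chords. By the choice of $T$, every cycle of $G'$ consists of heavy nodes.

Call a walk from $v$ \emph{strong} if $\beta(\gamma)>\kappa^{17}$. A strong walk contains no cycle, so it is a path. Two distinct strong walks have distinct ends, since otherwise their union would contain a cycle with $\beta(C)>\kappa^{34}$. A \emph{stem} is a strong walk that is trivial or ends with a heavy chord. There are at most $n$ stems.

Now iterate (\ref{rec}) starting from $x_v$. Stop a walk as soon as it returns to $v$, or traverses a light chord, or has just traversed a heavy chord and is not strong. A stopped walk consists of a stem, a path in $T$, and at most one further chord. So the iteration terminates, and
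\begin{equation}\label{expansion}
x_v\le w+\sum_{\gamma\text{ stopped}}\beta(\gamma)\,x_{k\to i},
\end{equation}
where the last step of $\gamma$ goes from $i$ to $k$.

Consider the stopped walks that do not end with a light chord. None of them is strong. Each is determined by its stem and its final directed heavy chord, or by its stem alone if it returns to $v$ inside $T$. Their total contribution to (\ref{expansion}) is at most $n^2\kappa^{17}\le9\kappa^2\le\kappa/2$.

Next fix a light chord $e$, traversed from $i$ to $k$. Removing $e$ from the stopped walks that end with this step leaves at most $n$ walks $\gamma'$ from $v$ to $i$ in $G'$. Let $\gamma''$ be the initial part of $\gamma'$ up to its last visit to a heavy node. If $\gamma''$ is not strong, then (\ref{trans}), applied along the rest of $\gamma'$, gives $\beta(\gamma')\le\kappa^{17}x_i/\kappa^5$.

At most one $\gamma'$ has a strong $\gamma''$. Indeed, such a $\gamma'$ is a path, because $\gamma''$ is a path and the remaining edges are bridges of $G'$. All paths from $v$ to $i$ in $G'$ use the same bridges in the same order. Hence they have the same last heavy node and agree after it, and only one strong walk ends at that node. For this exceptional walk, (\ref{trans}) gives $\beta(\gamma')\le x_i/x_v\le x_i/\kappa$.

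Altogether $\sum_{\gamma'}\beta(\gamma')\le(\kappa^{-1}+n\kappa^{12})x_i\le2x_i/\kappa$. By (\ref{trans}) we also have $\beta_ex_ix_{k\to i}\le\beta_ex_ix_k\le z_e^2$. Summing over the light chords in both directions and using (\ref{counts}), we find that their contribution to (\ref{expansion}) is at most $16\kappa^{3/2}\le\kappa/2$.
\end{proof}

\section{The averaged Bethe approximation}

In this section we smooth the jumps of the optimal belief by adding a small random field. Perturbations of this kind are a common tool for ferromagnets; see for example \cite{Chatterjee}. We use a single random parameter, so that all the beliefs being averaged are comparable.

Fix an admissible set $X$ and $0<\eps\le1/4$. Let $\delta$ be uniform on $[-1,1]$, and define
\[
U(J,h)=\E\log Z_B(J,h+\delta\eps\one_X),\qquad
\bar b(h)=\E\,b(h+\delta\eps\one_X).
\]
We omit $J$ from the notation when it is fixed.

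\begin{lem}\label{smooth}
At every $(J,h)$ with $J\ge0$ the function $U$ is differentiable, with $\partial U/\partial h_i=\bar q_i$ and $\partial U/\partial J_{ij}=\bar b_{ij}(1,1)$. The map $h\mapsto\bar b(h)$ is continuous.
\end{lem}

\begin{proof}
The function $\log Z_B$ is a maximum of affine functions of $(J,h)$. It is convex and Lipschitz, and it is differentiable wherever the optimal belief is unique.

For almost every $\delta$, it is differentiable in the direction $\one_X$ at $h+\delta\eps\one_X$. There, all optimal beliefs have the same value of $\sum_{j\in X}q_j$. Compare any optimal $b'$ with the greatest one $b$. Then $\ell_j=0$ on $X$, and lemma \ref{mono} gives $\Delta_{j\to k}=0$ for $j\in X$. Since $G-X$ is a forest, (\ref{LBP}) now gives $\Delta=0$ on all directed edges. So the optimal belief is unique for almost every $\delta$.

The formulas for the derivatives follow by dominated convergence. The gradient of a convex function is continuous on the set where it exists, which gives the last assertion.
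\end{proof}

\subsection{Cycle weights of the averaged belief}

For a positive belief $b$, a cycle $C$ and $s\in\{0,1\}$, put
\[
R_s(b,C)=\frac{\prod_{ij\in E(C)}b_{ij}(s,s)}{\prod_{i\in V(C)}b_i(s)}\le1 .
\]
The next lemma shows that a cycle with a large weight $\beta(C)$, even for one value of $\delta$, is visible in the averaged belief.

\begin{lem}\label{transfer}
Suppose $R_s(\bar b(h),C)\le\eta^5/2$ for all cycles $C$ and both values of $s$. Then the following holds for all $h'$ in a neighborhood of $h$ and all sufficiently small $t>0$, uniformly. For every $v\in X$ and $\delta_0\in[-1,1]$, the weights (\ref{defx}) of the pair
\begin{equation}\label{thepair}
b=b(h'+\delta_0\eps\one_X+te_v),\qquad b'=b(h'+\delta_0\eps\one_X)
\end{equation}
satisfy $\beta(C)\le\eta$ for every cycle $C$.
\end{lem}

\begin{proof}
Write $b^\delta=b(h'+\delta\eps\one_X)$ and $\bar b=\bar b(h')$. By lemma \ref{mono}, $\lambda^\delta\ge\lambda$ if $\delta\ge\delta_0+t/\eps$, and $\lambda^\delta\le\lambda'$ if $\delta\le\delta_0$. The remaining values of $\delta$ have probability at most $t/\eps$. For small $t$, one of the two ranges has probability at least $1/3$. Exchanging $0$ with $1$ and $b$ with $b'$ if necessary, we may assume that it is the upper range.

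Orient $C$. For an edge $ij$ in this orientation, drop the subscripts and put
\[
a=\frac{b(1,0)}{b(1,1)},\qquad a'=\frac{b(0,1)}{b(1,1)},\qquad c=\frac{b'(1,0)}{b'(0,0)} .
\]
By (\ref{pair}), in the upper range we have $b^\delta(1,0)\le a\,b^\delta(1,1)$ and $b^\delta(1,1)\ge b(1,1)$. In the lower range we have $b^\delta(1,0)\le c$. Therefore
\[
\bar b(1,0)\le a\,\bar b(1,1)+c+t/\eps,\qquad \bar b(1,1)\ge b(1,1)/3 .
\]
Since $\lambda'\le\lambda$, we also have $c\le b(1,0)/b(0,0)$, and so
\[
\frac c{b(1,1)}=c(1+a+a')+c\,\frac{b(0,0)}{b(1,1)}\le c(1+a+a')+a .
\]
The entries of $\bar b(h')$ are bounded away from zero near $h$. Hence, with a uniform error term,
\[
1+\frac{\bar b(1,0)}{\bar b(1,1)}\le1+4a+3c(1+a+a')+O(t)
\le(1+a)^4(1+a')(1+c)^3\,(1+O(t)).
\]
Around $C$, the products of $1+a$ and of $1+a'$ both equal $1/R_1(b,C)$. The product of $1+c$ equals $1/R_0(b',C)$, and that of the left hand side equals $1/R_1(\bar b,C)$. By (\ref{defx}), $\beta(C)\le R_1(b,C)R_0(b',C)$. Thus
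\[
\beta(C)^5\le R_1(b,C)^5R_0(b',C)^3\le(1+O(t))\,R_1(\bar b(h'),C).
\]
By continuity of $\bar b$, this is at most $\eta^5$ for $h'$ near $h$ and small $t$.
\end{proof}

\subsection{Bound on the curvature}

Let $\mathrm{Av}_r$ denote the average over $y$ in the sphere of radius $r$ in $\R^X\subset\R^V$.

\begin{lem}\label{curv}
Let $X\ne\emptyset$, and put $V_v=\bar q_v(h)(1-\bar q_v(h))$. Suppose that $V_v\ge\eps/4$ for all $v\in X$, and that $R_s(\bar b(h),C)\le\eps^{850}/2$ for all $C$ and $s$. Then, for all small $r>0$,
\begin{equation}\label{upper}
\mathrm{Av}_r\,U(h+y)-U(h)\le\Bigl(1+\frac{3\eps}4\Bigr)\frac{r^2}{2|X|}\sum_{v\in X}V_v .
\end{equation}
\end{lem}

\begin{proof}
Put $\kappa=\eps^5\le2^{-10}$ and $\eta=\kappa^{34}$, so that $\eta^5=\eps^{850}$. Let $h'$ be near $h$, let $t>0$ be small, and let $v\in X$. Lemmas \ref{secant}, \ref{response} and \ref{transfer}, applied to the pair (\ref{thepair}), give
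\[
q_v-q_v'=\sqrt{W_v}\,x_v\le tW_v+2\kappa\sum_{j\in X}\bigl(\varphi(q_j)-\varphi(q_j')\bigr).
\]
Here $W_v\le q_v'(1-q_v')+(q_v-q_v')$. We average over $\delta_0$. By concavity and lemma \ref{smooth}, the average of $q_v'(1-q_v')$ is at most $(1+\eps/4)V_v$ for $h'$ near $h$. With
\[
\Phi(h')=\E\sum_{j\in X}\varphi\bigl(q_j(h'+\delta\eps\one_X)\bigr),
\]
we obtain
\begin{equation}\label{fd}
(1-t)\bigl(\partial_vU(h'+te_v)-\partial_vU(h')\bigr)
\le t\Bigl(1+\frac\eps4\Bigr)V_v+2\kappa\bigl(\Phi(h'+te_v)-\Phi(h')\bigr).
\end{equation}
Adding $t\one_X$ to $h'$ only shifts the interval of integration for $\delta$ by $t/\eps$. Since $0\le\varphi\le2$,
\begin{equation}\label{shift}
\Phi(h'+t\one_X)-\Phi(h')\le t|X|/\eps .
\end{equation}

Convolve $U$ and $\Phi$ with a smooth probability density of small support in $\R^X$, and call the results $U_*$ and $\Phi_*$. They satisfy (\ref{fd}) and (\ref{shift}) in a fixed neighborhood of $h$. Divide by $t$, let $t\to0$, and sum over $v\in X$. This gives
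\[
\sum_{v\in X}\partial_v^2U_*\le\Bigl(1+\frac\eps4\Bigr)\sum_{v\in X}V_v+2\eps^4|X|
\le\Bigl(1+\frac{3\eps}4\Bigr)\sum_{v\in X}V_v ,
\]
where we used $V_v\ge\eps/4$ and $\eps\le1/4$. The mean value inequality for superharmonic functions gives (\ref{upper}) for $U_*$. Shrinking the support of the density gives it for $U$.
\end{proof}

\section{Bounds on the error of the approximation}

In this section we bound the error of the Bethe approximation, first for partition functions and then for marginals.

\subsection{Bound for partition functions}

First, we compare $U$ with a modification of $\log Z$. For a distribution $\rho$ on $\{0,1\}^V$ with marginals $\rho_v$, put
\[
\Psi(\rho)=\E_\rho\mathcal H+H(\rho)-\eps\sum_{v\in X}H(\rho_v),\qquad
A(J,h)=\max_\rho\Psi(\rho).
\]
Without the last term of $\Psi$, the maximum would be $\log Z$.

\begin{thm}\label{comparison}
Let $X$ be admissible, $0<\eps\le1/4$ and $K=852\log(1/\eps)$. Then, for all $J\ge0$ and all $h$,
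\[
A(J,h)-U(J,h)\le K\nu(G)+\eps|X| .
\]
\end{thm}

\begin{proof}
Take a counterexample $(G,X)$ with $|V|+|E|$ minimal, and write $B=K\nu(G)+\eps|X|$. If $X$ were empty, $G$ would be a forest and $A=\log Z=U$. So $X\ne\emptyset$. Choose $J_0$ such that the supremum of $A-U$ over $[0,J_0]^E\times\R^V$ exceeds $B$.

For $S\subset V$, write $\sigma_S\equiv s$ for the event that $\sigma_i=s$ for all $i\in S$. Suppose that $S\neq\emptyset$ and that $\rho$ is concentrated on this event. In the notation of (\ref{clamp}) we have $\Psi(\rho)\le c+A'$. We also have $U\ge c+U'$, because $\E\delta=0$. The set $X\setminus S$ is admissible in $G-S$, so minimality gives
\begin{equation}\label{ind}
\Psi(\rho)\le U(J,h)+K\nu(G-S)+\eps|X\setminus S|\le U(J,h)+B .
\end{equation}

\emph{Step 1: the supremum is attained.}
Given $\rho$ and $i$, obtain $\rho'$ by resetting $\sigma_i$ to $1$ if $h_i>0$, and to $0$ otherwise. Let $\theta$ be the probability that this changes $\sigma_i$. Then $\E\mathcal H$ increases by at least $\theta(|h_i|-d_iJ_0)$, and the entropy decreases by at most the binary entropy of $\theta$. The last term of $\Psi$ does not decrease. Maximizing the loss over $\theta$ and applying (\ref{ind}) to $\rho'$, we get
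\[
A-U\le B+\log\bigl(1+e^{d_iJ_0-|h_i|}\bigr).
\]
Hence the supremum is attained, at a point $(J,h)$ which we now fix. All $J_{ij}$ are positive, since an edge with $J_{ij}=0$ can be deleted without changing $A$ or $U$.

\emph{Step 2: the maximizer of $\Psi$ is an attractive model.}
Let $\mu$ maximize $\Psi$, and put $m_i=\mu(\sigma_i=1)$. By (\ref{ind}), $0<m_i<1$. Let $\mu'$ be the attractive model with interactions $J$ whose field at $v$ is $h_v+\eps\logit m_v$ for $v\in X$, and $h_v$ otherwise. We have
\[
-H(\rho_v)=-H(\mu_v)+(\rho_v(1)-m_v)\logit m_v+\KL(\rho_v\|\mu_v).
\]
So $\Psi(\rho)$ is a constant plus $-\KL(\rho\|\mu')+\eps\sum_{v\in X}\KL(\rho_v\|\mu_v)$. The inequality $\Psi(\mu)\ge\Psi(\mu')$ forces $\mu=\mu'$. Therefore, for all $\rho$,
\begin{equation}\label{identity}
\Psi(\rho)=A(J,h)-\KL(\rho\|\mu)+\eps\sum_{v\in X}\KL(\rho_v\|\mu_v).
\end{equation}

\emph{Step 3: no cycle is likely to be constant.}
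Take $\rho=\mu(\,\cdot\mid\sigma_S\equiv s)$ in (\ref{ind}) and (\ref{identity}). Since $A-U>B$,
\[
\log\mu(\sigma_S\equiv s)<-K\bigl(\nu(G)-\nu(G-S)\bigr)-\eps|X\cap S| .
\]
Deleting the nodes of a cycle $C$ decreases $\nu$ by at least one. Using also $1-e^{-\eps}\ge\eps/2$, we get
\begin{equation}\label{rare}
\mu(\sigma_{V(C)}\equiv s)<\eps^{852},\qquad
\min(m_v,1-m_v)\ge\eps/2\quad(v\in X).
\end{equation}

\emph{Step 4: first order conditions.}
For fixed $\mu$, the value $\Psi(\mu)$ is an affine function of the parameters. It is at most $A$, with equality at $(J,h)$. Hence $U-\Psi(\mu)$ is minimal on $[0,J_0]^E\times\R^V$ at $(J,h)$. Each $h_i$ can be moved in both directions, and each $J_{ij}$ can be decreased. Lemma \ref{smooth} gives $\bar q_i=m_i$ and $\bar b_{ij}(1,1)\le\mu(\sigma_i=\sigma_j=1)$. Since the node marginals agree, also $\bar b_{ij}(0,0)\le\mu(\sigma_i=\sigma_j=0)$.

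List the nodes of a cycle $C$ in order as $1,\dots,L$, with $1\in X$. Apply the FKG inequality to the attractive models $\mu(\,\cdot\mid\sigma_k=s)$. This gives
\[
\mu(\sigma_{V(C)}\equiv s)\ge\mu(\sigma_1=s)\prod_{k=1}^{L-1}\mu(\sigma_{k+1}=s\mid\sigma_k=s)
\ge\frac\eps2\,R_s(\bar b(h),C).
\]
By (\ref{rare}), $R_s(\bar b(h),C)\le2\eps^{851}\le\eps^{850}/2$, and $V_v=m_v(1-m_v)\ge\eps/4$ for $v\in X$. Thus lemma \ref{curv} applies, and (\ref{upper}) holds.

\emph{Step 5: second order condition.}
For $y\in\R^X$, let $\rho(\sigma)\propto\mu(\sigma)e^{y\cdot\sigma}$. Let $\Sigma$ be the covariance matrix of $(\sigma_v)_{v\in X}$ under $\mu$. By the maximality of $A-U$ and by (\ref{identity}),
\begin{align*}
U(h+y)-U(h)&\ge A(h+y)-A(h)\\
&\ge\log\E_\mu e^{y\cdot\sigma}+\eps\sum_{v\in X}\KL(\rho_v\|\mu_v)\\
&=y\cdot m+\frac12y^{T}\Sigma y+\frac\eps2\sum_{v\in X}\frac{(\Sigma y)_v^2}{V_v}+O(|y|^3).
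\end{align*}
Since $\Sigma_{vv}=V_v$, averaging over the sphere gives
\[
\mathrm{Av}_r\,U(h+y)-U(h)\ge(1+\eps)\frac{r^2}{2|X|}\sum_{v\in X}V_v-O(r^3).
\]
For small $r$ this contradicts (\ref{upper}).
\end{proof}

Next, we produce an admissible set by deleting $O(\nu)$ nodes. We use the following theorem of Alon \cite{Alon}. Consider a family of subgraphs of a tree, each with at most $d$ components, in which at most $k$ members are pairwise node-disjoint. Then some set of at most $2d^2k$ nodes meets every member.

\begin{lem}\label{pierce}
If $X$ meets every cycle of $G$, there is $Y\subset V$ with $|Y|\le128\,\nu(G)$ such that $X\setminus Y$ is admissible in $G-Y$.
\end{lem}

\begin{proof}
Extend the forest $G-X$ to a tree on $V$ by adding arbitrary edges. A cycle of $G$ with at most four nodes in $X$ consists of these nodes and at most four paths in $G-X$. So its node set induces a subgraph of the tree with at most eight components. Apply Alon's theorem to these subgraphs, with $d=8$ and $k=\nu(G)$.
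\end{proof}

We can now give the main result.

\begin{de}
$\Lambda(G)$ is the supremum of $\log(Z/Z_B)$ over all attractive models on $G$.
\end{de}

\begin{thm}\label{main}
Let $G$ be a graph with at least one cycle, and let $\nu=\nu(G)$ and $\tau=\tau(G)$. Then
\[
\nu\log2\ \le\ \Lambda(G)\ \le\ 1000\,\nu\log\frac{4\tau}\nu .
\]
In particular, $\Lambda(G)\le C\nu\log\log(\nu+2)$ for an absolute constant $C$.
\end{thm}

We comment on the statement before proving it. Together with $Z\ge Z_B$ \cite{Ruozzi}, it shows that the loop series of an attractive model, expanded at an optimal belief, sums to a number between $1$ and $(4\tau/\nu)^{1000\nu}$. This holds however many generalized loops there are and however large the individual terms may be. The lower bound comes from the simplest models, which are supported on disjoint cycles. So no interaction among overlapping cycles can increase $\log(Z/Z_B)$ by more than a factor $O(\log\log(\nu+2))$ over these models. We have not optimized the constant.

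\begin{proof}[Proof of theorem \ref{main}]
For the lower bound, choose $\nu$ disjoint cycles. Put the attractive weight $\exp(\theta(2\sigma_i-1)(2\sigma_j-1))$, with $\theta>0$, on their edges, and put no weight elsewhere. Both $Z$ and $Z_B$ factorize over the cycles and the remaining nodes. A cycle of length $L$ has $Z=(2\cosh\theta)^L+(2\sinh\theta)^L$. Its Bethe entropy is the sum of the conditional entropies $H(b_{ij})-H(b_i)$ along the cycle. Bounding each edge separately gives $Z_B\le(2\cosh\theta)^L$. Letting $\theta\to\infty$, we get $\Lambda(G)\ge\nu\log2$.

For the upper bound, take a set $X$ of size $\tau$ meeting every cycle, and take $Y$ from lemma \ref{pierce}. Some assignment of the variables on $Y$ carries at least the fraction $2^{-|Y|}$ of $Z$. By (\ref{clamp}),
\[
\Lambda(G)\le128\,\nu\log2+\Lambda(G-Y).
\]
Apply theorem \ref{comparison} to $G-Y$ and $X\setminus Y$, with $\eps=\nu/(4\tau)\le1/4$. For every model on $G-Y$ we have $\log Z\le A+\eps\tau$ and $U\le\log Z_B+\eps\tau$. Hence
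\[
\Lambda(G)\le128\,\nu\log2+852\,\nu\log\frac{4\tau}\nu+\frac{3\nu}4
\le1000\,\nu\log\frac{4\tau}\nu .
\]
The last assertion follows from the Erd\H os--P\'osa theorem \cite{EP}, which states that $\tau=O(\nu\log(2\nu))$.
\end{proof}

The theorem characterizes the graphs on which the approximation of the free energy per node is asymptotically exact for all attractive models.

\begin{cor}\label{asymptotic}
For a sequence of graphs $G_n=(V_n,E_n)$, we have $\Lambda(G_n)/|V_n|\to0$ if and only if $\nu(G_n)/|V_n|\to0$. If $G$ has girth $g<\infty$, then $\Lambda(G)\le1000\,|V|\log(4g)/g$.
\end{cor}

\begin{proof}
Forests have $\Lambda=0$. Otherwise, use $\tau\le|V|$ in theorem \ref{main}. The function $x\log(4/x)$ is increasing on $(0,1]$ and tends to $0$ as $x\to0$. For the second assertion, use $\nu\le|V|/g$.
\end{proof}

The condition holds for every locally tree-like sequence, that is, whenever for each $L$ the fraction of nodes lying on cycles of length at most $L$ tends to zero. This covers the random field Ising model on such graphs, at every temperature and for every realization of the fields.

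\subsubsection*{Example 1}

A \emph{fractional cycle packing} assigns nonnegative weights to cycles so that the total weight through each node is at most one. The maximum total weight $\nu^*$ satisfies $\nu\le\nu^*\le\tau$. We show that even $\nu^*$ does not give the order of $\Lambda$.

For large $L$, there is an $L$-regular graph $G_0$ of girth at least $L^3$ whose independence number is $O(k\log L/L)$, where $k$ is its number of nodes \cite{Bollobas}. Let the nodes of $G$ be the $kL/2$ edges of $G_0$. For each node of $G_0$, join its $L$ incident edges in a cycle. Every node of $G$ lies on exactly two of these $k$ cycles, so $\nu^*(G)\ge k/2$.

Disjoint families of these cycles correspond to independent sets of $G_0$. Every other cycle of $G$ yields a closed trail in $G_0$, and so has length at least $L^3$. Thus $k/(L+1)\le\nu(G)=O(k\log L/L)$, while $\tau(G)\le kL/2$. Theorem \ref{main} gives
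\[
\frac{\Lambda(G)}{\nu^*(G)}=O\Bigl(\frac{\log^2L}{L}\Bigr),
\]
which tends to zero as $L\to\infty$.

\subsection{Bound for marginals}

At a particular value of the fields the optimal belief can be far from the true marginals, because it selects one of several coexisting phases. When $\nu/|V|$ is small, this happens only for a small set of uniform shifts of the fields.

\begin{cor}
Fix $J\ge0$, and let $p_i(h)$ be the true probability that $\sigma_i=1$. For every $h$,
\[
\int_0^1\frac1{|V|}\sum_{i\in V}\bigl|p_i(h+t\one_V)-q_i(h+t\one_V)\bigr|\,dt
\le4\sqrt{\frac{\Lambda(G)}{|V|}} .
\]
\end{cor}

\begin{proof}
Write $\Lambda=\Lambda(G)$. The functions $\log Z$ and $\log Z_B$ are convex in $h$, with subgradients $p(h)$ and $q(h)$. Their difference lies in $[0,\Lambda]$ by \cite{Ruozzi}. For $S\subset V$ and $a>0$, these facts and lemma \ref{mono} give
\[
a\sum_{i\in S}p_i(h)\le\log\frac{Z(h+a\one_S)}{Z(h)}
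\le\Lambda+\log\frac{Z_B(h+a\one_S)}{Z_B(h)}
\le\Lambda+a\sum_{i\in S}q_i(h+a\one_V).
\]
In the same way, $a\sum_{i\in S}p_i(h)\ge a\sum_{i\in S}q_i(h-a\one_V)-\Lambda$. Apply the first inequality to $S=\{i:p_i(h)>q_i(h)\}$ and the second to its complement. We get
\[
\sum_{i\in V}|p_i(h)-q_i(h)|\le\frac{2\Lambda}a+\sum_{i\in V}\bigl(q_i(h+a\one_V)-q_i(h-a\one_V)\bigr).
\]
Replace $h$ by $h+t\one_V$ and integrate over $t\in[0,1]$. Each term of the last sum integrates to at most $2a$. Optimizing $2\Lambda/a+2a|V|$ over $a$ completes the proof.
\end{proof}

\end{document}
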